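\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\de}{\mathrm e}
\newcommand{\dB}{\mathrm B}
\newcommand{\dC}{\mathrm C}
\newcommand{\dL}{\mathrm L}
\newcommand{\rx}{\mathrm x}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bfu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
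\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Exit laws beyond Girsanov's theorem]{Exit laws and stochastic control in Hilbert spaces beyond Girsanov's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an Ornstein-Uhlenbeck process in a Hilbert space, on a finite time interval, and add to it a bounded adapted drift, for instance a control. We assume the smoothing estimate, with exponent $\delta<1$, on which the theory of mild solutions of HJB equations is based. The drift need not lie in the range of the noise, so the laws of the two processes may be mutually singular. We prove that nevertheless, for every Borel set, the joint laws of exit time and exit position are equivalent. The $q$-th moments of the densities are at most $2\exp(c\,q^{1/(1-\delta)})$, with $c$ independent of the set. For $1/2<\delta<1$ this exponent is optimal, already on half-spaces, and for $\delta=1$ equivalence can fail. We deduce that polar sets and regular boundary points do not depend on the drift, and we obtain two-sided integral estimates for the value function of exit time problems on arbitrary Borel domains. The examples are equations of Burgers type and a growth model on the positive cone.
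\end{abstract}

\maketitle

\noindent\emph{AMS 2020:}
60H15 (Stochastic partial differential equations),
60G30 (Continuity and singularity of induced measures),
60J45 (Probabilistic potential theory),
35R15 (PDEs on infinite-dimensional spaces),
93E20 (Optimal stochastic control).

\tableofcontents

\section{Introduction}

In an exit time control problem the state evolves in a space $H$ until it leaves a prescribed set $D$, and the cost depends on when and where this happens. The boundary data of the associated Hamilton-Jacobi-Bellman (HJB) equation therefore enter through the \emph{exit law}, the joint distribution of exit time and exit position. A basic question is how much the controller can change this law.

In finite dimension, with nondegenerate noise and bounded controlled drift, Girsanov's theorem gives the answer. All exit laws are equivalent to the uncontrolled one, and the densities have moments of every order, whatever the set $D$. Hence the sets that can be reached, the regular boundary points and the negligible sets for boundary data are those of the linear equation. In infinite dimension this argument needs the \emph{structure condition}, namely that the drift take values in the range of the noise coefficient (see \cite{FT}, \cite[Chapter 10]{DZ}, and \cite{GRT} for singular drifts).

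The theory of mild solutions of HJB equations \cite[Chapter 4]{FGS} replaces the structure condition with a smoothing estimate. For the equation
\begin{equation}\label{eq:intro}
\dd X(s)=[AX(s)+G\beta(s)]\,\dd s+\sqrt Q\,\dd W(s),
\end{equation}
with $Q_r=\int_0^r\de^{sA}Q\de^{sA^*}\dd s$, this estimate is
\begin{equation}\label{eq:introsmooth}
\|Q_r^{-1/2}\de^{rA}G\|\le C_0\,r^{-\delta}\qquad\text{for some }\delta<1.
\end{equation}
Calvia, Cappa, Gozzi and Priola \cite{CCGP} extended that theory to exit time problems. They take $G=I$ and $Q$ of trace class, so that even a constant control can make the law of the state singular with respect to the uncontrolled one (Remark~\ref{rem:singular}). They work by reflection, on a half-space whose normal is an eigenvector of $A$, $A^*$ and $Q$, and they leave other domains to future research. For the linear equation on more general domains, interior regularity is proved in \cite{DGZ,Tal}, and an $\dL^2$ theory is developed in \cite{DL,AvN}. These works do not compare the exit laws of different drifts.

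Without the structure condition, equivalence is known at a \emph{deterministic} time for many parabolic equations, by the time-shifted Girsanov method of Mattingly and Suidan \cite{MS}; see also \cite{MRS}, and \cite{HKN} for results in the opposite direction. That method uses an auxiliary process which agrees with $X$ at the chosen time but not before, so it does not record whether a set has been visited. A related situation occurs in $\R^d$ for the fractional Laplacian with a gradient term, where Bogdan and Jakubowski \cite{BJ} proved comparability of Green functions on bounded $\dC^{1,1}$ domains.

The aim of this paper is to show that \eqref{eq:introsmooth} is enough for the equivalence of exit laws from \emph{every} Borel set, and to find the optimal moment bounds for the densities. As far as we know, no such result was available outside the range of Girsanov's theorem.

\subsection{Methodology and main results}
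Let $X$ solve \eqref{eq:intro} on $[t,T]$, and let $Z$ be the solution with $\beta=0$ and the same initial datum. Assume \eqref{eq:introsmooth} and the usual condition for continuity of paths (Hypothesis~\ref{hyp}). For a Borel set $\Gamma\subset[0,T]\times H$, stop each process when it enters $\Gamma$, or at time $T$, and let $\mu^X_\Gamma$ and $\mu^Z_\Gamma$ be the laws of the stopping time and position. For $|\beta|\le M$, our main result, Theorem~\ref{thm:main}, says that these measures are equivalent and that $\rho=\dd\mu^X_\Gamma/\dd\mu^Z_\Gamma$ satisfies
\begin{equation}\label{eq:intromain}
\max\Big\{\int\rho^q\,\dd\mu^Z_\Gamma,\ \int\rho^{-q}\,\dd\mu^X_\Gamma\Big\}
\le 2\exp\big((T-t)(CqM)^{1/(1-\delta)}\big),\qquad q\ge1,
\end{equation}
where $C$ depends only on $C_0$ and $\delta$. For $\delta=1/2$ the exponent is quadratic in $q$, as it is for a Girsanov density. The theorem also covers drifts that are bounded in $\dL^m$ in time, for $m>1/(1-\delta)$.

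Theorem~\ref{thm:sharp} shows that, for $1/2<\delta<1$, neither the exponent in \eqref{eq:intromain} nor the condition on $m$ can be improved. It also shows that for $\delta=1$ a constant drift can make $X$ hit, almost surely, a set that $Z$ never hits, although $X(s)$ and $Z(s)$ have equivalent laws for every $s$. So equivalence at fixed times does not imply equivalence of exit laws.

The proof of Theorem~\ref{thm:main} has two parts. In the first we bound the gradient of the solution of the linear Dirichlet problem by a negative moment of the remaining lifetime. We use a telescoping series of whole-space semigroups, an idea that comes from the interior regularity theory of \cite{DGZ,Tal}. The bound may be very large near $\Gamma$, but its integral along trajectories is controlled independently of $\Gamma$. This gives a total variation estimate for exit laws which is uniform over all Borel sets.

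Such an estimate says nothing about events of small probability. In the second part we exploit its uniformity and apply it to the level sets of a positive solution $w$ of the linear problem. Each time $w$ doubles or halves along the path, the convexity or concavity of $w^{1+\eps}$ gains more than the drift can take away. Counting the remaining steps gives \eqref{eq:intromain}.

By localization the equivalence extends to locally bounded nonlinearities (Corollary~\ref{cor:local}). This transfers hitting properties of the stochastic heat equation to H\"older continuous solutions of systems of Burgers type (Example~\ref{ex:burgers}). For exit time problems with bounded controlled drift we obtain upper and lower estimates for the value function, on any Borel domain and with possibly unbounded costs (Theorem~\ref{thm:control}). Differentiability of the value function is not studied here.

\subsection{Plan of the paper}
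\begin{itemize}
\item Section~\ref{sec:prel} contains the assumptions, an It\^o formula for measurable data, the reduction to finitely many observation times, and the gradient estimate.
\item In Section~\ref{sec:tv} we prove the total variation estimate, Theorem~\ref{thm:tv}.
\item In Section~\ref{sec:main} we prove Theorem~\ref{thm:main} and derive its consequences for hitting problems.
\item Section~\ref{sec:sharp} is devoted to optimality.
\item Section~\ref{sec:control} treats the control problem and the growth model.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and standing assumptions}
Let $H$ and $K$ be real separable Hilbert spaces. Their norms and inner products are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We denote by $\dB_b$ the bounded Borel functions, with supremum norm $\|\cdot\|_\infty$. A horizon $T>0$ is fixed. The following hypothesis is in force everywhere except in Theorem~\ref{thm:sharp}-(iii).

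\begin{hypothesis}\label{hyp}\mbox{}
\begin{enumerate}[(i)]
\item $A$ generates a $C_0$-semigroup on $H$, $Q\in\cL(H)$ is self-adjoint and nonnegative, and $G\in\cL(K;H)$.
\item $\int_0^Ts^{-\gamma}\Tr[\de^{sA}Q\de^{sA^*}]\,\dd s<\infty$ for some $\gamma\in(0,1)$.
\item There are $C_0>0$ and $\delta\in(0,1)$ such that, for $r\in(0,T]$,
\[
\im \de^{rA}G\subset\im Q_r^{1/2},\qquad \|Q_r^{-1/2}\de^{rA}G\|_{\cL(K;H)}\le C_0\,r^{-\delta}.
\]
\end{enumerate}
\end{hypothesis}

For $K=H$ and $G=I$ these are among the assumptions of \cite{CCGP}. We make no eigenvector or commutation assumption. We fix $m\in(1/(1-\delta),\infty)$ and put
\[
p\coloneqq\frac m{m-1},\qquad \eta\coloneqq\frac{1+p\delta}2,\qquad\text{so that}\quad p\delta<\eta<1 .
\]
Constants denoted by $C$ or $C_1$ depend only on $C_0$, $\delta$ and $m$.

\begin{definition}
Let $(t,x)\in[0,T)\times H$. A \emph{perturbed system} starting at $(t,x)$ consists of a filtered probability space satisfying the usual conditions, a cylindrical Wiener process $W$ on $H$ relative to the filtration $(\cF_s)$, a progressively measurable $K$-valued process $\beta$ with $\int_t^T|\beta|^m\dd s<\infty$ a.s., and the process
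\begin{equation}\label{eq:X}
X(s)=\de^{(s-t)A}x+\int_t^s\de^{(s-r)A}G\beta(r)\,\dd r+\int_t^s\de^{(s-r)A}\sqrt Q\,\dd W(r),\qquad s\in[t,T].
\end{equation}
The \emph{size} of the system is
\[
\kappa\coloneqq (T-t)^{1/p-\delta}\,\operatorname*{ess\,sup}\Big(\int_t^T|\beta(s)|^m\,\dd s\Big)^{1/m}\in[0,\infty].
\]
We write $Z$, or $Z^{t,x}$, for the process \eqref{eq:X} with $\beta=0$.
\end{definition}

If $|\beta|\le M$, then $\kappa\le M(T-t)^{1-\delta}$. By Hypothesis~\ref{hyp}-(ii), $X$ and $Z$ have continuous versions \cite[Chapter 5]{DZ}, which we always use. For a Borel set $\Gamma\subset[0,T]\times H$ and a path $\rx\in\dC([t,T];H)$, set
\[
\tau_\Gamma(\rx)\coloneqq\inf\{s\in[t,T]:(s,\rx(s))\in\Gamma\}\wedge T .
\]
By the d\'ebut theorem, $\tau=\tau_\Gamma(X)$ is a stopping time. The \emph{exit law} $\mu_\Gamma^X$ is the law of $(\tau,X(\tau))$ on $[0,T]\times H$, and $\mu^Z_\Gamma$ is defined in the same way. Exit from a set $D\subset H$ corresponds to $\Gamma=[0,T]\times(H\setminus D)$.

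\begin{remark}\label{rem:singular}
If $\beta\equiv k$ and $Gk\notin\im\sqrt Q$, the laws of $X$ and $Z$ on $\dC([t,T];H)$ are mutually singular. Indeed, for $y\in D(A^*)$ the functional
\[
\langle\rx(T)-x,y\rangle-\int_t^T\langle\rx(s),A^*y\rangle\,\dd s
\]
is Gaussian with variance $(T-t)|\sqrt Qy|^2$ under both laws, and the means differ by $(T-t)\langle Gk,y\rangle$. No inequality $|\langle Gk,y\rangle|\le c|\sqrt Qy|$ holds on the dense subspace $D(A^*)$, so these functionals separate the two laws with arbitrarily small error.
\end{remark}

\subsection{The linear problem on the whole space}
Let $P_rf(x)=\int_Hf(\de^{rA}x+y)\,\mathcal N(0,Q_r)(\dd y)$ be the Ornstein-Uhlenbeck semigroup. We denote by $\nabla$ the $K$-valued derivative along $G$, so that $\langle\nabla\varphi(x),k\rangle$ is the derivative of $\varphi$ at $x$ in the direction $Gk$.

For $f\in\dB_b(H)$ and $r\in(0,T]$, the Cameron-Martin formula gives
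\[
\langle\nabla P_rf(x),k\rangle=\int_Hf(\de^{rA}x+y)\,\zeta_{r,k}(y)\,\mathcal N(0,Q_r)(\dd y),
\]
where $\zeta_{r,k}$ is linear in $k$ and is a centered Gaussian variable with variance $|Q_r^{-1/2}\de^{rA}Gk|^2$ (see \cite[Section 4.3]{FGS}). By H\"older's inequality,
\begin{equation}\label{eq:grad}
|\nabla P_rf(x)|\le C\,r^{-\delta}\big(P_r|f|^p(x)\big)^{1/p}.
\end{equation}
The map $(r,x)\mapsto\nabla P_rf(x)$ is Borel, since its components are limits of difference quotients.

The next lemma is a version for measurable data of the mild It\^o formula of \cite{DJR}; compare also the Dynkin formula of \cite{FG}.

\begin{lemma}\label{lem:ito}
Consider a perturbed system of finite size. For $S\in(t,T]$ and $f\in\dB_b(H)$, the process
\[
M^f(s)\coloneqq P_{S-s}f(X(s))-\int_t^s\langle\nabla P_{S-r}f(X(r)),\beta(r)\rangle\,\dd r,\qquad s\in[t,S],
\]
is a bounded martingale with a.s.\ continuous paths.
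\end{lemma}

\begin{proof}
Boundedness follows from \eqref{eq:grad}, H\"older's inequality and $p\delta<1$. For $f=\de^{i\langle\cdot,h\rangle}$ we have $P_{S-s}f(X(s))=\exp\big(iN(s)-\frac12\langle Q_{S-s}h,h\rangle\big)$, where $N(s)=\langle\de^{(S-s)A}X(s),h\rangle$. By \eqref{eq:X},
\[
\dd N(s)=\langle\de^{(S-s)A}G\beta(s),h\rangle\,\dd s+\langle\sqrt Q\de^{(S-s)A^*}h,\dd W(s)\rangle,
\]
and $\dd[N](s)=-\dd\langle Q_{S-s}h,h\rangle$. The one-dimensional It\^o formula gives the claim for this $f$, hence for real trigonometric polynomials.

Suppose that the claim holds for uniformly bounded functions $f_n$ which converge pointwise to $f$. By \eqref{eq:grad} and dominated convergence, almost surely $M^{f_n}(s)\to M^f(s)$ for all $s\in[t,S]$, with a uniform bound. Thus $M^f$ is a martingale. By Doob's inequality a subsequence converges uniformly in $s$ almost surely, so $M^f$ is continuous. The functional monotone class theorem concludes the proof.
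\end{proof}

\subsection{The linear problem with finitely many observation times}
We call a Borel set $\Gamma$ \emph{discrete} if it is contained in $\{t_1,\dots,t_n\}\times H$ for some \emph{grid} $0\le t_1<\dots<t_n=T$. Our estimates will not depend on the grid, and the following lemma will extend them to all Borel sets. Its last step is Hunt's classical approximation of hitting times by compact sets.

\begin{lemma}\label{lem:approx}
Given a perturbed system and a Borel set $\Gamma$, there are discrete sets $\Gamma_n$ such that $\mu^X_{\Gamma_n}\to\mu^X_\Gamma$ and $\mu^Z_{\Gamma_n}\to\mu^Z_\Gamma$ weakly.
\end{lemma}

\begin{proof}
Let $\bbQ$ be the average of the laws of $X$ and $Z$ on $\dC([t,T];H)$. It suffices to obtain $\tau_{\Gamma_n}\to\tau_\Gamma$ in $\bbQ$-probability. This convergence is metrizable, so we may proceed in three stages.

If $\Gamma$ is open, let $\Gamma_n$ be its part at the times $jT2^{-n}$. For every path the set $\{s:(s,\rx(s))\in\Gamma\}$ is relatively open in $[t,T]$, so $\tau_{\Gamma_n}\downarrow\tau_\Gamma$.

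If $\Gamma$ is compact, let $\Gamma_n$ be its open $1/n$-neighborhood. Then $\tau_{\Gamma_n}\uparrow\tau_\Gamma$ by continuity of paths.

Let $\Gamma$ be Borel and $\eps>0$. By the measurable projection and section theorems \cite[III.44--45]{DM}, $\tau_\Gamma$ is $\bbQ$-measurable, and on $\{\tau_\Gamma<T\}$ there is a $\bbQ$-measurable time $\sigma\in[\tau_\Gamma,\tau_\Gamma+\eps)$ with $(\sigma,\rx(\sigma))\in\Gamma$ a.s. The law of $(\sigma,\rx(\sigma))$ on this event is a finite measure carried by $\Gamma$. Hence some compact set $\Gamma'\subset\Gamma$ carries all of it except a mass smaller than $\eps$. Then $\tau_\Gamma\le\tau_{\Gamma'}\le\tau_\Gamma+\eps$ with probability at least $1-\eps$.
\end{proof}

In the rest of this section $\Gamma$ is discrete. For $f\in\dB_b([0,T]\times H)$, the solution of the linear Dirichlet problem with datum $f$ is
\begin{equation}\label{eq:w}
w_f(s,y)\coloneqq\E f\big(\tau^{s,y},Z^{s,y}(\tau^{s,y})\big),\qquad\tau^{s,y}\coloneqq\tau_\Gamma(Z^{s,y}),
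\end{equation}
with $w_f(T,\cdot)=f(T,\cdot)$. It is a Borel function, equal to $f$ on $\Gamma$. For $s<T$, let $s^+$ be the first grid time strictly larger than $s$. By the Markov property,
\begin{equation}\label{eq:strip}
w_f(s,y)=P_{s^+-s}[w_f(s^+,\cdot)](y),\qquad (s,y)\notin\Gamma .
\end{equation}
In particular, $\nabla w_f(s,\cdot)$ exists on $H$ whenever $s$ is not a grid time.

\begin{lemma}\label{lem:Y}
Consider a perturbed system of finite size and let $\tau=\tau_\Gamma(X)$. The process $Y(s)\coloneqq w_f(s\wedge\tau,X(s\wedge\tau))$ is continuous, $Y(\tau)=f(\tau,X(\tau))$, and
\[
Y(s)-\int_t^{s\wedge\tau}\langle\nabla w_f(r,X(r)),\beta(r)\rangle\,\dd r,\qquad s\in[t,T],
\]
is a bounded martingale.
\end{lemma}

\begin{proof}
Let $a$ be either $t$ or a grid time in $(t,T)$. On the $\cF_a$-measurable event $\{\tau>a\}$, formula \eqref{eq:strip} gives $Y(s)=P_{a^+-s}[w_f(a^+,\cdot)](X(s))$ for $s\in[a,a^+]$. On the complementary event $Y$ is constant on this interval. Apply Lemma~\ref{lem:ito} with $S=a^+$, for each $a$.
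\end{proof}

\subsection{Regularization property of the stopped process}
When $s\in[0,T)$ is not a grid time, define
\begin{equation}\label{eq:R}
R(s,y)\coloneqq\E\big[(\tau^{s,y}-s)^{-\eta}\big],\qquad\text{so that}\quad (T-s)^{-\eta}\le R(s,y)\le(s^+-s)^{-\eta}.
\end{equation}

\begin{proposition}\label{prop:grad}
If $s\in[0,T)$ is not a grid time, then for all $y\in H$
\[
|\nabla w_f(s,y)|\le C\,\|f\|_\infty\,(T-s)^{\eta/p-\delta}\,R(s,y)^{1/p}.
\]
\end{proposition}

\begin{proof}
Assume $\|f\|_\infty\le1$ and write $w=w_f$, $Z=Z^{s,y}$, $\tau=\tau^{s,y}$. For $j\ge0$ put
\[
r_j=2^{-j}(T-s),\qquad s_j=s+r_j,\qquad u_j=P_{r_j}[w(s_j,\cdot)].
\]
By \eqref{eq:strip}, $u_j=w(s,\cdot)$ on $H$ as soon as $s_j\le s^+$. Moreover,
\[
u_j-u_{j+1}=P_{r_{j+1}}g_j,\qquad g_j\coloneqq P_{r_{j+1}}[w(s_j,\cdot)]-w(s_{j+1},\cdot),\qquad |g_j|\le2 .
\]
By the Markov property,
\[
g_j(Z(s_{j+1}))=\E\big[w(s_j,Z(s_j))-w(s_{j+1},Z(s_{j+1}))\,\big|\,\cF_{s_{j+1}}\big].
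\]
The process $w(r\wedge\tau,Z(r\wedge\tau))$ is a martingale by Lemma~\ref{lem:Y}, and it differs from $w(r,Z(r))$ by at most $2\cdot\ind_{\{\tau<r\}}$. Hence, by Markov's inequality,
\[
P_{r_{j+1}}|g_j|(y)=\E|g_j(Z(s_{j+1}))|\le4\,\bbP(\tau-s\le r_j)\le4\,r_j^\eta R(s,y).
\]
Since $|g_j|^p\le2^{p-1}|g_j|$, estimate \eqref{eq:grad} yields
\[
|\nabla(u_j-u_{j+1})(y)|\le C\,r_j^{\eta/p-\delta}R(s,y)^{1/p}.
\]
Also $|\nabla u_0(y)|\le Cr_0^{-\delta}\le Cr_0^{\eta/p-\delta}R(s,y)^{1/p}$, by \eqref{eq:R}. We sum over $j$, using $\eta/p>\delta$.
\end{proof}

\section{A total variation estimate for exit laws}\label{sec:tv}

We now integrate Proposition~\ref{prop:grad} along the trajectories of $X$. The weight $R$ is defined through $Z$, so we must show that it remains integrable under the perturbation.

\begin{theorem}\label{thm:tv}
There is a constant $C_1$ such that, for every perturbed system of finite size $\kappa$, every Borel set $\Gamma$ and every $f\in\dB_b([0,T]\times H)$,
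\begin{equation}\label{eq:tv}
\Big|\int f\,\dd\mu_\Gamma^X-\int f\,\dd\mu_\Gamma^Z\Big|\le C_1\,\kappa\,\|f\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Taking $C_1\ge2$, we may assume $\kappa\le1$. Let first $\Gamma$ be discrete. Put $\tau=\tau_\Gamma(X)$, $\Delta=T-t$ and
\[
I\coloneqq\Delta^{\eta-1}\,\E\int_t^\tau R(s,X(s))\,\dd s .
\]
The upper bound in \eqref{eq:R} shows that $I<\infty$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\Delta^{\eta/p-\delta}\,\E\int_t^\tau R(s,X(s))^{1/p}|\beta(s)|\,\dd s\le\kappa\,I^{1/p}.
\end{equation}

To bound $I$, let $f_k=\ind_{\{t_k\}\times H}$, so that $w_k(s,y)\coloneqq w_{f_k}(s,y)=\bbP(\tau^{s,y}=t_k)$. For $s\in[t,T]$ set
\[
\vartheta_k(s)\coloneqq\big((t_k-s)_+/\Delta\big)^{1-\eta}\in[0,1],\qquad h(s,y)\coloneqq\sum_k\vartheta_k(s)\,w_k(s,y)\in[0,1].
\]
The functions $\vartheta_k$ are absolutely continuous. If $s$ is not a grid time, then
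\begin{gather*}
\sum_k\vartheta_k'(s)\,w_k(s,y)=-(1-\eta)\,\Delta^{\eta-1}R(s,y),\\
\Big|\sum_k\vartheta_k(s)\,\nabla w_k(s,y)\Big|\le C\Delta^{\eta/p-\delta}R(s,y)^{1/p}.
\end{gather*}
The inequality is Proposition~\ref{prop:grad} for the datum $\sum_k\vartheta_k(s)f_k$, with $s$ frozen, which is bounded by $1$. We apply Lemma~\ref{lem:Y} to each $w_k$, integrate by parts against $\vartheta_k$, and sum over $k$. By \eqref{eq:holder},
\[
0\le\E\,h(\tau,X(\tau))\le h(t,x)-(1-\eta)I+C\kappa I^{1/p}.
\]
Thus $(1-\eta)I\le1+CI^{1/p}$. Since $I$ is finite and $p>1$, it follows that $I\le C$.

Now Lemma~\ref{lem:Y}, Proposition~\ref{prop:grad} and \eqref{eq:holder} give
\[
|\E f(\tau,X(\tau))-w_f(t,x)|\le C\|f\|_\infty\,\kappa\,I^{1/p},
\]
which proves \eqref{eq:tv} for discrete sets. For a Borel set $\Gamma$ and continuous $f$ we pass to the limit with Lemma~\ref{lem:approx}. Bounded continuous functions determine the total variation norm, so \eqref{eq:tv} holds for all $f$.
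\end{proof}

\begin{remark}\label{rem:horizon}
Hypothesis~\ref{hyp} remains true with the same constants when $T$ is decreased. So Theorem~\ref{thm:tv} holds with the same $C_1$ for every horizon $S\in(t,T]$, the size being computed on $[t,S]$.
\end{remark}

\section{Equivalence of exit laws}\label{sec:main}

We first apply Theorem~\ref{thm:tv} to the level sets of a positive solution of the linear problem.

\begin{lemma}\label{lem:step}
Let $\Gamma$ be discrete and let $f\in\dB_b([0,T]\times H)$ have positive infimum. Consider a perturbed system of finite size, and let $\tau$ and $Y$ be as in Lemma~\ref{lem:Y}. Given $r_1,r_2>0$ and a stopping time $\sigma$ with $t\le\sigma\le\tau$, define
\[
\sigma^*\coloneqq\inf\Big\{s\in[\sigma,T]:\ \frac{Y(s)}{Y(\sigma)}\notin\big(\tfrac12,2\big)\ \text{ or }\ \int_\sigma^s|\beta|^m\,\dd r\ge r_2\Big\}\wedge(\sigma+r_1)\wedge\tau .
\]
Then $\xi\coloneqq Y(\sigma^*)/Y(\sigma)$ takes values in $[\frac12,2]$, and
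\begin{equation}\label{eq:step}
\big|\E[\xi\,|\,\cF_\sigma]-1\big|\le2C_1\,r_1^{1/p-\delta}\,r_2^{1/m}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the continuity of $Y$. We begin with $\sigma=t$ and prove \eqref{eq:step} with $\E\xi$ in place of the conditional expectation. Write $w=w_f$ and $a=w(t,x)>0$. Let $X'$ be the process \eqref{eq:X} with drift $\beta'=\beta\ind_{[t,\sigma^*]}$, and let $Y'$ be the process associated with it by Lemma~\ref{lem:Y}. Set
\[
\Gamma'\coloneqq\Gamma\cup\{w\notin(a/2,2a)\},\qquad S\coloneqq(t+r_1)\wedge T,\qquad\tau'\coloneqq\tau_{\Gamma'}(X')\wedge S .
\]
Since $X'=X$ on $[t,\sigma^*]$, we have $\sigma^*\le\tau'\le\tau_\Gamma(X')$. Since $\beta'$ vanishes after $\sigma^*$, Lemma~\ref{lem:Y} and optional stopping give
\[
\E Y(\sigma^*)=\E Y'(\sigma^*)=\E Y'(\tau')=\E\,w(\tau',X'(\tau')).
\]
By continuity of $Y'$, $w(\tau',X'(\tau'))\le2a$. In the same way, with $\tau''=\tau_{\Gamma'}(Z)\wedge S$, we have $\E\,w(\tau'',Z(\tau''))=a$ and $w(\tau'',Z(\tau''))\le2a$. So in both expectations $w$ can be replaced by $w\wedge2a$.

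The size of the system $X'$ on $[t,S]$ is at most $r_1^{1/p-\delta}r_2^{1/m}$. Theorem~\ref{thm:tv} and Remark~\ref{rem:horizon}, for the Borel set $\Gamma'$ and the function $w\wedge2a$, give
\[
|\E Y(\sigma^*)-a|\le2a\,C_1\,r_1^{1/p-\delta}r_2^{1/m}.
\]

The general case follows by conditioning. Regard $W$ as a sequence of real Brownian motions. The path of $(X,W,\int_t^\cdot\beta\,\dd r)$ lies in a Polish space, so it has a regular conditional distribution given $\cF_\sigma$. Almost surely on $\{\sigma<T\}$, the part of the path after time $\sigma$ is, under this distribution and in its own augmented filtration, a perturbed system of finite size starting at $(\sigma,X(\sigma))$. Indeed, the Wiener property amounts to countably many martingale conditions, which are stable under conditioning (as in \cite[Theorems 1.2.10 and 6.1.3]{SV}). Likewise \eqref{eq:X} amounts to countably many pathwise identities, obtained by testing against elements of $D(A^*)$. We apply the first part of the proof to this system. On $\{\sigma=T\}$ we have $\xi=1$.
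\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp} and let $m>1/(1-\delta)$. There is a constant $C=C(C_0,\delta,m)$ such that the following hold for every perturbed system of finite size $\kappa$ and every Borel set $\Gamma\subset[0,T]\times H$.
\begin{enumerate}[(i)]
\item The exit laws $\mu_\Gamma^X$ and $\mu_\Gamma^Z$ are equivalent. For every $q\ge1$, the density $\rho=\dd\mu_\Gamma^X/\dd\mu_\Gamma^Z$ satisfies
\begin{equation}\label{eq:main}
\max\Big\{\int\rho^q\,\dd\mu^Z_\Gamma,\ \int\rho^{-q}\,\dd\mu^X_\Gamma\Big\}\le2\exp\big((Cq\kappa)^{1/(1-\delta)}\big).
\end{equation}
\item For every Borel set $B$ with $\mu^Z_\Gamma(B)>0$,
\begin{equation}\label{eq:events}
\bigg|\Big(\log\frac2{\mu^X_\Gamma(B)}\Big)^{1-\delta}-\Big(\log\frac2{\mu^Z_\Gamma(B)}\Big)^{1-\delta}\bigg|\le2C\kappa .
\end{equation}
\end{enumerate}
\end{theorem}

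\begin{proof}
We may assume $\kappa>0$. By Jensen's inequality, after replacing $C$ with $3C$, it is enough to prove \eqref{eq:main} for $q\ge3$. Fix such a $q$, and put $q'=q/(q-1)$ and
\[
N\coloneqq\big\lceil(144\,C_1q\kappa)^{1/(1-\delta)}\big\rceil,\qquad\Lambda\coloneqq\de^{(2N+1)/8}.
\]
In Steps 1 and 2, $\Gamma$ is discrete, $f$ is bounded with positive infimum, and $\tau$, $Y$ are as in Lemma~\ref{lem:Y}.

\smallskip
\emph{Step 1: decomposition of the path.} We use Lemma~\ref{lem:step} with
\[
r_1=\frac{T-t}N,\qquad r_2=\frac1N\operatorname*{ess\,sup}\int_t^T|\beta|^m\,\dd s .
\]
Define $\sigma_0=t$, $\sigma_{n+1}=\sigma_n^*$ and $\xi_n=Y(\sigma_{n+1})/Y(\sigma_n)$. Since $1/p+1/m=1$,
\begin{equation}\label{eq:drift}
\big|\E[\xi_n\,|\,\cF_{\sigma_n}]-1\big|\le2C_1\kappa N^{-(1-\delta)}\le\frac1{72\,q}.
\end{equation}
Let $\chi_n$ be the indicator of the event $\{\sigma_n<\tau,\ \frac12<\xi_n<2\}$. If $\chi_n=1$, then $\sigma_{n+1}-\sigma_n=r_1$, or $\int_{\sigma_n}^{\sigma_{n+1}}|\beta|^m\dd s=r_2$, or $\sigma_{n+1}=\tau$. Each of the first two cases occurs at most $N$ times, and the third at most once. Hence
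\begin{equation}\label{eq:count}
\sum_n\chi_n\le2N+1 .
\end{equation}
The steps with $\xi_n\in\{\frac12,2\}$ are finitely many, because $\log Y$ is continuous on $[t,T]$. So, almost surely, $\sigma_n=\tau$ for all large $n$.

\smallskip
\emph{Step 2: powers of $Y$.} Let $1/q\le|\eps|\le1/2$ and $\theta=1+\eps$. For $\xi\in[\frac12,2]$ and $\chi=\ind_{(1/2,2)}(\xi)$ we claim that
\begin{equation}\label{eq:elem}
\frac1\eps\Big(\xi^\theta\de^{\eps\chi/8}-1-\theta(\xi-1)\Big)\ge\frac1{48}.
\end{equation}
The left-hand side equals
\[
\frac{\xi^\theta-1-\theta(\xi-1)}\eps+\xi^\theta\,\frac{\de^{\eps\chi/8}-1}\eps .
\]
On $[\frac12,2]$ we have $\theta\xi^{\theta-2}\ge\frac16$, so by Taylor's formula the first term is at least $(\xi-1)^2/12\ge(1-\chi)/48$. We also have $\xi^\theta\ge\frac13$ and $(\de^{\eps/8}-1)/\eps\ge\frac1{16}$, so the second term is at least $\chi/48$. This proves \eqref{eq:elem}.

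By \eqref{eq:drift}, $\theta\,|\E[\xi_n|\cF_{\sigma_n}]-1|\le|\eps|/48$. Together with \eqref{eq:elem} this gives
\[
\frac1\eps\Big(\E\big[\xi_n^\theta\de^{\eps\chi_n/8}\,\big|\,\cF_{\sigma_n}\big]-1\Big)\ge0
\]
on $\{\sigma_n<\tau\}$. On $\{\sigma_n=\tau\}$ the left-hand side is zero. Therefore the bounded sequence
\[
Y(\sigma_n)^\theta\exp\Big(\frac\eps8\sum_{j<n}\chi_j\Big),\qquad n\ge0,
\]
is a submartingale if $\eps>0$ and a supermartingale if $\eps<0$. Recall that $Y(t)=\int f\,\dd\mu^Z_\Gamma$ and $Y(\tau)=f(\tau,X(\tau))$. Letting $n\to\infty$ and using \eqref{eq:count}, we find
\begin{align*}
\Big(\int f\,\dd\mu^Z_\Gamma\Big)^\theta&\le\Lambda^{\eps}\int f^\theta\,\dd\mu^X_\Gamma&&\text{if }\eps>0,\\
\int f^\theta\,\dd\mu^X_\Gamma&\le\Lambda^{|\eps|}\Big(\int f\,\dd\mu^Z_\Gamma\Big)^\theta&&\text{if }\eps<0 .
\end{align*}
In the first inequality take $\eps=1/(q-1)$, so that $\theta=q'$. In the second take $\eps=-1/q$, so that $\theta=1/q'$, and replace $f$ with $f^{q'}$. We obtain
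\begin{equation}\label{eq:dual}
\int f\,\dd\mu^Z_\Gamma\le\Lambda^{1/q}\|f\|_{\dL^{q'}(\mu^X_\Gamma)},\qquad
\int f\,\dd\mu^X_\Gamma\le\Lambda^{1/q}\|f\|_{\dL^{q'}(\mu^Z_\Gamma)}.
\end{equation}

\smallskip
\emph{Step 3: proof of (i).} Let $\Gamma$ be any Borel set. By Lemma~\ref{lem:approx}, \eqref{eq:dual} holds for bounded continuous $f$ with positive infimum. By approximation in $\dL^{q'}(\mu^X_\Gamma+\mu^Z_\Gamma)$ it holds for all bounded Borel $f\ge0$. Taking indicator functions, we see that the measures are equivalent. By duality both integrals in \eqref{eq:main} are at most $\Lambda$, and
\[
\Lambda\le\de^{3/8}\exp\big(\tfrac14(144\,C_1q\kappa)^{1/(1-\delta)}\big).
\]

\smallskip
\emph{Step 4: proof of (ii).} Let $a$ be the smaller and $b$ the larger of $\mu^X_\Gamma(B)$ and $\mu^Z_\Gamma(B)$. Put $L=\log(2/a)$ and $L'=\log(2/b)$. H\"older's inequality and \eqref{eq:main} give, for $q\ge1$,
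\[
L-L'=\log\frac ba\le\frac1q\Big(L+(Cq\kappa)^{1/(1-\delta)}\Big).
\]
This inequality is trivially true for $0<q<1$ as well. Choosing $q=L^{1-\delta}/(C\kappa)$, we get $L-L'\le2C\kappa L^\delta$. Finally, $L^{1-\delta}-(L')^{1-\delta}\le(L-L')L^{-\delta}$, because $L'\le L$.
\end{proof}

Nonlinear equations usually lead to systems of infinite size. The qualitative part of the theorem extends to them as follows.

\begin{corollary}\label{cor:local}
Consider any perturbed system and any Borel set $\Gamma$.
\begin{enumerate}[(i)]
\item $\mu^X_\Gamma$ is absolutely continuous with respect to $\mu^Z_\Gamma$.
\item Suppose that $|\beta(s)|\le\Phi(X(s))$, where $\Phi\colon H\to[0,\infty]$ is Borel and both $\Phi(X(\cdot))$ and $\Phi(Z(\cdot))$ are a.s.\ finite and continuous on $[t,T]$. Then $\mu^X_\Gamma$ and $\mu^Z_\Gamma$ are equivalent.
\item Suppose that $\kappa<\infty$, or that the assumption of (ii) holds. Then $X$ hits $\Gamma$ during $[t,T]$ with probability zero (respectively, one) if and only if $Z$ does. Moreover, $(t,x)$ is regular for $\Gamma$ with respect to $X$, in the sense that $\inf\{s>t:(s,X(s))\in\Gamma\}=t$ a.s., if and only if it is regular with respect to $Z$.
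\end{enumerate}
\end{corollary}

\begin{proof}
(i) Switch off the drift when $\int_t^s|\beta|^m\dd r$ reaches $n$. The resulting system has finite size and coincides with $X$ on $\Omega_n=\{\int_t^T|\beta|^m\dd r<n\}$. If $\mu^Z_\Gamma(B)=0$, Theorem~\ref{thm:main} gives $\mu^X_\Gamma(B)\le1-\bbP(\Omega_n)\to0$.

(ii) Let $\mu^X_\Gamma(B)=0$, and put
\[
\Gamma_n=\Gamma\cup\big([0,T]\times\{\Phi\ge n\}\big),\qquad B_n=B\cap\big([0,T]\times\{\Phi<n\}\big).
\]
Let $\zeta_n$ be the first time at which $\Phi(X)\ge n$, with $\zeta_n=\infty$ if there is none. The system with the bounded drift $\beta\ind_{\{\Phi(X)\le n\}}$ coincides with $X$ up to $\zeta_n$, so it has the same exit law for $\Gamma_n$. Hence $\mu^X_{\Gamma_n}$ and $\mu^Z_{\Gamma_n}$ are equivalent.

We have $\tau_{\Gamma_n}(X)=\tau_\Gamma(X)\wedge\zeta_n$, and by continuity $\Phi(X(\zeta_n))\ge n$ when $\zeta_n<\infty$. Thus $\mu^X_{\Gamma_n}(B_n)\le\mu^X_\Gamma(B)=0$, and so $\mu^Z_{\Gamma_n}(B_n)=0$. It follows that $\mu^Z_\Gamma(B)\le\bbP(\max_s\Phi(Z(s))\ge n)\to0$.

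(iii) A path hits $\Gamma$ exactly when its exit point lies in $([0,T)\times H)\cup\Gamma$. Regularity means that the exit law for $\Gamma\cap((t,T]\times H)$ is carried by $\{t\}\times H$. Both claims therefore follow from equivalence.
\end{proof}

\begin{example}\label{ex:burgers}
On the circle $\mathbb T=\R/\mathbb Z$, consider the system of Burgers type
\begin{equation}\label{eq:burgers}
\partial_su=\partial_\xi^2u+\partial_\xi[F(u)]+\dot{\mathcal W},\qquad u(0,\cdot)\in\dC^\infty(\mathbb T;\R^d),
\end{equation}
where $F\colon\R^d\to\R^d$ is locally Lipschitz and $\dot{\mathcal W}$ is an $\R^d$-valued space-time white noise. Let $u$ be a mild solution with paths in $\dC([0,T];\dC^b(\mathbb T;\R^d))$, for some $b\in(0,\frac12)$. Such a solution exists, for instance, if $F$ is globally Lipschitz. The term $\partial_\xi[F(u)]$ is in general only a distribution, so Girsanov's theorem cannot remove it.

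Fix $a\in(0,b)$. Take the Sobolev spaces $H=H^{-1}(\mathbb T;\R^d)$ and $K=H^a(\mathbb T;\R^d)$, and let $A=\partial_\xi^2$, $G=\partial_\xi$, $Q=(1-\partial_\xi^2)^{-1}$. Then $Q$ is of trace class, and \eqref{eq:burgers} is \eqref{eq:X} with $\beta=F(u)$. In Fourier variables,
\[
\|Q_r^{-1/2}\de^{rA}G\|=\sup_{k\in2\pi\mathbb Z\setminus\{0\}}\frac{|k|}{(1+k^2)^{a/2}}\Big(\frac{2k^2}{\de^{2k^2r}-1}\Big)^{1/2}\le C_0\,r^{-(1-a/2)},
\]
so Hypothesis~\ref{hyp} holds with $\delta=1-a/2$. We have $|F(y)|_K\le\varphi(\|y\|_{\dC^b})$ for a continuous increasing function $\varphi$, and the solution $Z$ of the linear equation is continuous in $\dC^b$. Corollary~\ref{cor:local}-(ii) applies with $\Phi=\varphi(\|\cdot\|_{\dC^b})$ on $\dC^b$ and $\Phi=\infty$ elsewhere. Hence $u$ and $Z$ have equivalent exit laws for every Borel set, and the same polar sets.

Mueller and Tribe \cite[Theorem 1 and Corollary 4]{MT} proved that the linear solution takes a given value $z\in\R^d$ somewhere in $(0,T]\times\mathbb T$ with positive probability if and only if $d\le5$. The same is therefore true for $u$. In particular, points are polar in the critical dimension $d=6$.
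\end{example}

\section{Optimality of the results}\label{sec:sharp}

We use one diagonal model. Let $\delta\in(\frac12,1]$, $t=0$, $T=1$, $K=H$ and $G=I$. For an orthonormal basis $\{e_k\}_{k\ge1}$ of $H$, put
\[
\lambda_k=2^k,\qquad Ae_k=-\lambda_ke_k,\qquad Qe_k=2\lambda_k^{1-2\delta}e_k .
\]
Then $Q$ is of trace class and
\[
\|Q_r^{-1/2}\de^{rA}\|=\sup_k\lambda_k^\delta(\de^{2\lambda_kr}-1)^{-1/2}\le C_0\,r^{-\delta}.
\]
For $\delta<1$ the model satisfies Hypothesis~\ref{hyp}, and also the assumptions on $A$ and $Q$ in \cite{CCGP}, with any $e_k$ as the normal vector. The normalized coordinates $z_k(y)\coloneqq\lambda_k^\delta\langle y,e_k\rangle$ satisfy
\begin{equation}\label{eq:coord}
\dd z_k(X)=\big[-\lambda_kz_k(X)+\lambda_k^\delta\langle\beta,e_k\rangle\big]\dd s+\sqrt{2\lambda_k}\,\dd W_k,
\end{equation}
with independent Brownian motions $W_k$.

\begin{theorem}\label{thm:sharp}
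In this model the following hold.
\begin{enumerate}[(i)]
\item Let $\delta<1$. Take $\beta\equiv e_k$, so that $\kappa=1$, and take $x=\lambda_k^{-\delta}e_k$ and $\Gamma=[0,1]\times\{z_k\le0\}$. For all large $k$ and $q=16\lambda_k^{1-\delta}$,
\[
\int\rho^q\,\dd\mu^Z_\Gamma\ge\frac1{16}\exp\big((q/16)^{1/(1-\delta)}\big).
\]
\item Let $\delta<1$. There is a deterministic $\beta\in\dL^{1/(1-\delta)}(0,1;H)$ for which the exit laws for $\Gamma=\emptyset$ are mutually singular.
\item Let $\delta=1$ and $x=0$. There are a constant drift $\beta\in H$ and a Borel set $\Gamma$ such that $X$ hits $\Gamma$ a.s.\ and $Z$ a.s.\ does not, although the laws of $X(s)$ and $Z(s)$ are equivalent for every $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\lambda=\lambda_k$ and $\alpha=\lambda^{\delta-1}/4=4/q$, and take $k$ so large that $\alpha\le1/8$. By \eqref{eq:coord}, $z_k(X)$ starts at $1$ and has generator $\lambda\mathcal A$, where $\mathcal A\phi=\phi''+(4\alpha-z)\phi'$. For $\phi(z)=z(1+z)^{-\alpha}$ and $z>0$ we have $\phi''/\phi\ge-2\alpha/z$, and so
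\[
\frac{\mathcal A\phi}\phi\ge-\frac{2\alpha}z+(4\alpha-z)\Big(\frac1z-\frac\alpha{1+z}\Big)
\ge-1+\alpha\Big(\frac2z+\frac z{1+z}\Big)-4\alpha^2\ge-1+\frac\alpha2 .
\]
Since $\phi(0)=0$ and $\phi'$ is bounded on $[0,\infty)$, It\^o's formula gives
\[
\int\phi(z_k)\,\dd\mu^X_\Gamma\ge2^{-\alpha}\de^{-\lambda(1-\alpha/2)}.
\]
On the other hand, $\de^{\lambda s}z_k(Z(s))$ is a martingale, so $\int z_k\,\dd\mu^Z_\Gamma=\de^{-\lambda}$. Since $1/q\le\alpha$, we have $\phi(z)^{q'}\le z$. By H\"older's inequality,
\[
2^{-\alpha}\de^{-\lambda(1-\alpha/2)}\le\|\rho\|_{\dL^q(\mu^Z_\Gamma)}\,\de^{-\lambda(1-\alpha/4)}.
\]
Raising to the power $q=4/\alpha$, we get $\int\rho^q\dd\mu^Z_\Gamma\ge\de^\lambda/16$, which is the claim.

(ii) On the disjoint intervals $(1-2/\lambda_k,1-1/\lambda_k]$ let $\beta=k^{-1/2}\lambda_k^{1-\delta}e_k$. Then
\[
\int_0^1|\beta|^{1/(1-\delta)}\dd s=\sum_kk^{-1/(2-2\delta)}<\infty,
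\]
because $\delta>\frac12$. The variables $z_k(Z(1))$ are independent Gaussians with variance at most $1$, and
\[
z_k(X(1))-z_k(Z(1))=(\de^{-1}-\de^{-2})\,k^{-1/2}.
\]
These shifts are not square summable, so the laws of $X(1)$ and $Z(1)$ are singular by the Cameron-Martin theorem.

(iii) For a constant drift $\beta$ we have
\begin{equation}\label{eq:shift}
z_k(X(s))=z_k(Z(s))+\langle\beta,e_k\rangle(1-\de^{-\lambda_ks}),
\end{equation}
and $z_k(Z(s))$ has variance $1-\de^{-2\lambda_ks}$. By the Cameron-Martin theorem, the laws at each fixed time are equivalent.

The process $z_k(Z(s))$ has the law of $U(\lambda_ks)-\de^{-\lambda_ks}U(0)$, where $U$ is the stationary centered Gaussian process with covariance $\de^{-|s-r|}$. It is classical that $\max_{[0,L]}U-\sqrt{2\log L}\to0$ in probability as $L\to\infty$ \cite[Chapter 12]{LLR}. Let $J_1=[\frac13,\frac23],J_2,J_3,\dots$ be the nondegenerate closed subintervals of $J_1$ with rational endpoints. For each $i$ it follows that $\max_{J_i}z_k(Z)-\sqrt{2\log\lambda_k}\to0$ in probability as $k\to\infty$.

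We can thus choose $k_1<k_2<\dots$ such that $\de^{-\lambda_{k_j}/3}\le\frac14$ and such that, with $a_j=(2\log\lambda_{k_j})^{1/2}$, the event
\begin{equation}\label{eq:max}
\Big|\max_{J_i}z_{k_j}(Z)-a_j\Big|<\frac1{4j}\qquad\text{for all }i\le j
\end{equation}
has probability at least $1-2^{-j}$. Almost surely, \eqref{eq:max} holds for all large $j$. Set
\[
\beta=\sum_jj^{-1}e_{k_j},\qquad\Gamma=J_1\times\Big\{y\in H:\ z_{k_j}(y)>a_j+\frac1{2j}\text{ for infinitely many }j\Big\}.
\]
By \eqref{eq:max} with $i=1$, $Z$ a.s.\ does not hit $\Gamma$. By \eqref{eq:shift} and \eqref{eq:max}, for every $i$ we have $\max_{J_i}z_{k_j}(X)>a_j+\frac1{2j}$ for all large $j$. Hence, almost surely, each of the sets
\[
\Big\{s\in J_1:\ z_{k_j}(X(s))>a_j+\frac1{2j}\text{ for some }j\ge n\Big\},\qquad n\ge1,
\]
is open and dense in $J_1$. By Baire's theorem they have a common point $s$, and $(s,X(s))\in\Gamma$.
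\end{proof}

\section{Application to a control problem with exit time}\label{sec:control}

Fix a filtered probability space with a cylindrical Wiener process $W$, a Polish space $U$, and $(t,x)\in[0,T)\times H$. An admissible control is a progressively measurable $U$-valued process $\bfu=(u(s))$. The state equation is
\begin{equation}\label{eq:state}
\dd X(s)=[AX(s)+G\,b(s,X(s),u(s))]\,\dd s+\sqrt Q\,\dd W(s),\qquad X(t)=x .
\end{equation}

\begin{hypothesis}\label{hyp:control}\mbox{}
\begin{enumerate}[(i)]
\item $b\colon[0,T]\times H\times U\to K$ is Borel, $|b|\le M$, and $b$ is Lipschitz in the state, uniformly in the other variables.
\item The set $D\subset H$ and the costs $\ell\colon[0,T]\times H\times U\to\R$ and $\psi\colon[0,T]\times H\to\R$ are Borel.
\end{enumerate}
\end{hypothesis}

The Lipschitz condition serves only to solve \eqref{eq:state}. With $\Gamma=[0,T]\times(H\setminus D)$ and $\tau=\tau_\Gamma(X)$, the value function is
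\[
V_\psi(t,x)\coloneqq\inf_{\bfu}\E\Big[\int_t^\tau\ell(s,X(s),u(s))\,\dd s+\psi(\tau,X(\tau))\Big].
\]
The problem of \cite[Section 5]{CCGP} is the case in which $G=I$, $D$ is an eigenvector half-space, $\ell$ and $\psi(T,\cdot)$ are bounded and continuous in $D$, and $\psi$ vanishes outside $\{T\}\times D$.

We measure the data with the exit law and the Green measure of the Gaussian process $Z^{t,x}$,
\[
\mu\coloneqq\mu^Z_\Gamma,\qquad\nu(B)\coloneqq\E\int_t^{\tau_\Gamma(Z)}\ind_B(s,Z(s))\,\dd s .
\]
Let $C$ be the constant of Theorem~\ref{thm:main} for $m=2/(1-\delta)$. For $q\in(1,\infty)$ set $q'=q/(q-1)$ and
\[
\Lambda_q\coloneqq2\exp\big((T-t)(CqM)^{1/(1-\delta)}\big).
\]
This constant does not depend on $D$, $x$ or $\bfu$.

\begin{theorem}\label{thm:control}
Assume Hypotheses~\ref{hyp} and~\ref{hyp:control}, and let $q\in(1,\infty)$.
\begin{enumerate}[(i)]
\item For every admissible control and every Borel $g\ge0$,
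\[
\E\,g(\tau,X(\tau))\le\Lambda_q^{1/q}\|g\|_{\dL^{q'}(\mu)},\qquad
\E\int_t^\tau g(s,X(s))\,\dd s\le\big((T-t)\Lambda_q\big)^{1/q}\|g\|_{\dL^{q'}(\nu)}.
\]
\item Suppose that $|\ell(s,y,u)|\le g(s,y)$ for some $g\in\dL^{q'}(\nu)$. For $\psi\in\dL^{q'}(\mu)$ the value $V_\psi(t,x)$ is finite and depends only on the $\mu$-class of $\psi$. If $\psi_1\le\psi_2$ belong to $\dL^{q'}(\mu)$, then
\[
\Lambda_q^{-q'/q}\Big(\int(\psi_2-\psi_1)^{1/q'}\dd\mu\Big)^{q'}
\le V_{\psi_2}(t,x)-V_{\psi_1}(t,x)\le\Lambda_q^{1/q}\|\psi_2-\psi_1\|_{\dL^{q'}(\mu)} .
\]
In particular, the two values agree if and only if $\psi_1=\psi_2$ $\mu$-a.e.
\item Let $\pi(\bfu)$ be the probability that $X(s)\in D$ for all $s\in[t,T]$, and let $\pi_0$ be the same probability for $Z$. If $\pi_0=0$, then $\pi(\bfu)=0$ for every control. Otherwise $\pi(\bfu)>0$ and
\[
\bigg|\Big(\log\frac2{\pi(\bfu)}\Big)^{1-\delta}-\Big(\log\frac2{\pi_0}\Big)^{1-\delta}\bigg|\le2CM(T-t)^{1-\delta}.
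\]
The same statements hold for $1-\pi(\bfu)$ and $1-\pi_0$. So the almost sure state constraint $X\in D$ is met either by all admissible controls or by none.
\end{enumerate}
\end{theorem}

\begin{proof}
For each control, $X$ is a perturbed system with $\kappa\le M(T-t)^{1-\delta}$.

(i) The first inequality follows from \eqref{eq:main} and H\"older's inequality. For $s\in(t,T)$, the same argument applied to the set $\Gamma\cup(\{s\}\times H)$ and the function $g\ind_{\{s\}\times H}$ gives
\[
\E\big[g(s,X(s))\ind_{\{\tau\ge s\}}\big]\le\Lambda_q^{1/q}\,\Big(\E\big[g(s,Z(s))^{q'}\ind_{\{\tau_\Gamma(Z)\ge s\}}\big]\Big)^{1/q'}.
\]
We integrate in $s$ and use H\"older's inequality again.

(ii) By (i), the costs are integrable and their expectations are bounded uniformly in $\bfu$. They do not change when $\psi$ is modified on a $\mu$-null set. The difference of the two values lies between the infimum and the supremum over $\bfu$ of $\int(\psi_2-\psi_1)\,\dd\mu^X_\Gamma$. The upper bound now follows from (i). For the lower bound, \eqref{eq:main} gives
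\[
\int(\psi_2-\psi_1)^{1/q'}\dd\mu=\int(\psi_2-\psi_1)^{1/q'}\rho^{-1}\,\dd\mu^X_\Gamma\le\Lambda_q^{1/q}\Big(\int(\psi_2-\psi_1)\,\dd\mu^X_\Gamma\Big)^{1/q'}.
\]

(iii) Apply Theorem~\ref{thm:main} to $B=\{T\}\times D$ and to its complement.
\end{proof}

Part (i) plays the role of Krylov's estimate, with $\mu$ and $\nu$ in place of Lebesgue measure. Part (ii) is a quantitative strong comparison principle for value functions.

\begin{example}
We return to the stochastic spatial growth model of \cite[Section 5]{CCGP}. The state is the capital profile in $H=\dL^2(\mathbf S^1)$, the control is the consumption $0\le u(s,\xi)\le\bar u$, and
\[
\dd X(s)=[LX(s)-u(s)]\,\dd s+\sqrt Q\,\dd W(s),\qquad L=\partial_\xi^2+a(\xi),
\]
with $a$ bounded and measurable. Take $Q=(c-L)^{1-2\delta}$, where $\delta\in(\frac34,1)$ and $c$ lies above the spectrum of $L$. The eigenvalues of $c-L$ grow like $k^2$, so $Q$ is of trace class. The computation at the beginning of Section~\ref{sec:sharp} shows that Hypothesis~\ref{hyp} holds with $G=I$.

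Here $\im\sqrt Q=H^{2\delta-1}(\mathbf S^1)$ consists of continuous functions. By Remark~\ref{rem:singular}, the policy of consuming at rate $\bar u$ on a proper arc, and not at all elsewhere, already makes the law of $X$ singular with respect to that of $Z$.

In \cite{CCGP} the domain is the half-space determined by the principal eigenfunction of $L$. This is a relaxation of the economic constraint, which is that capital be nonnegative at every location (see \cite{CFG}). Theorem~\ref{thm:control} applies to the original constraint
\[
D=\{y\in\dL^2(\mathbf S^1):\ y\ge0\text{ a.e.}\},
\]
a closed set with empty interior.

If $x$ is continuous and strictly positive, then $0<\pi_0<1$. Indeed, $\de^{(s-t)L}x$ is bounded away from zero on $[t,T]$, and the stochastic convolution is a centered Gaussian element of $\dC([t,T]\times\mathbf S^1)$, so it is uniformly small with positive probability. Hence $\pi_0>0$. Also, $\int Z(T,\xi)\,\dd\xi$ is a nondegenerate Gaussian variable, so $\pi_0<1$.

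By Theorem~\ref{thm:control}-(iii), the probability that capital stays nonnegative is therefore bounded away from $0$ and from $1$, uniformly over all consumption policies. By Theorem~\ref{thm:main}, the time at which capital first runs out somewhere, together with the capital profile at that time, has the same null sets under every policy.
\end{example}

\end{document}
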